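# Tracking Experts in Online Matching with Large Budgets: The Optimal Order of the Gain over 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

A common response to a changing environment is to run several matching algorithms as experts and combine them online. Budgets make this difficult, because a learner that has followed one expert may have spent the resources that another one needs. We study how much of the experts' reward a combined algorithm can keep when each resource pays in proportion to its consumption up to its budget, as in AdWords and vertex-weighted matching. The benchmark is the best sequence of mixtures of $N$ arbitrary experts whose path-length is at most a given number $P$. For divisible users, and hence in the large-budget limit, we prove that the optimal competitive ratio is
$$1-\frac1e+\Theta\!\left(\frac{1}{s\ln(eN/s)}\right),\qquad s=\min\{1+P,\,N\}.$$
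Against the best fixed expert, this is $1-1/e+\Theta(1/\log N)$, whereas earlier results give a gain of order $1/N$. The algorithm is deterministic and efficient, and its guarantee does not depend on the number of users or resources. For indivisible vertex-weighted matching with unit capacities, a randomized variant gains $\Omega(1/\log^2N)$ against the best fixed expert, up to an additive loss of one vertex weight.

## Introduction

In online matching, $T$ users arrive one at a time and each is assigned one of $M$ items. An assignment consumes some of $K$ budgeted resources and cannot be revoked. When rewards are proportional to consumption and budgets are large, a learner can secure a $1-1/e$ fraction of the offline optimum, and no larger fraction is possible in the worst case (Mehta et al. 2007). An algorithm tailored to the actual environment can do much better, but in a dynamic environment it is not known in advance which algorithm that is.

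Zhou et al. (2021) addressed this with PDOA. It runs several dual-price learners and merges them by an expert-tracking rule, and its analysis is expressed through the path-length of a comparator sequence. The tracking rule controls the experts' *dual losses*. A platform cares about a different quantity, namely the reward it would have earned by deploying the right expert. This leads to our question: **how much of that reward can any meta-algorithm guarantee?**

Without budgets, standard expert algorithms recover almost all of it. With budgets, two baselines are available. Ignoring the experts gives $1-1/e$. Restricting each user to the $N$ suggested items gives, for AdWords, $1-(1-1/N)^N=1-1/e+\Theta(1/N)$ (Buchbinder, Jain, and Naor 2007). The second bound holds even against a comparator that changes expert at every step, so it takes no advantage of a short path.

Throughout the paper we write
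$$\gamma=1-1/e,\qquad s=\min\{1+P,N\},\qquad L=s\ln(eN/s).$$
Our contributions are as follows.

- We give an algorithm, Expert-Guided Balance (EGB), for divisible users. Given $P$, it earns a $\gamma+\Omega(1/L)$ fraction of the reward of every comparator with path-length at most $P$. There is no additive loss. It also keeps a $\gamma-O(1/L)$ fraction of the offline optimum, however poor the experts are (Theorem 1).
- For indivisible vertex-weighted matching with unit capacities, a randomized variant achieves $\gamma+\Omega(1/L^2)$, up to an additive loss of one vertex weight (Theorem 2).
- No algorithm achieves more than $\gamma+32/L$, even for unweighted matching (Theorem 3). Thus the gain in Theorem 1 has the optimal order for every $N$ and $P$.
- If divisible users arrive in arbitrary order and one of $N$ given demand forecasts is exact, the optimal ratio against the *offline optimum* is $\gamma+\Theta(1/\log N)$ (Corollary 2).

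These results concern orders of growth. The constant in our algorithmic bound is small, and we have not optimized it.

## Related Works

**Online Matching.** The ratio $1-1/e$ is optimal for bipartite matching (Karp, Vazirani, and Vazirani 1990) and its vertex-weighted version (Aggarwal et al. 2011). With large budgets it is also optimal for $b$-matching (Kalyanasundaram and Pruhs 2000), AdWords (Mehta et al. 2007) and display advertising with free disposal (Feldman et al. 2009). We use the discount function of this literature, and the threshold analysis of random ranks by Devanur, Jain, and Kleinberg (2013).

The closest earlier guarantee we know of for many experts is the bounded-degree result quoted above. Feng and Niazadeh (2021) showed that $1-(1-1/n)^n$ is optimal when users arrive in $n$ batches. Our hard instance has the same $n$-stage accounting. Its new feature is that all the stages together use only $O(n)$ random bits.

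**Matching with Advice.** Mahdian, Nazerzadeh, and Saberi (2012) follow a single adviser whenever its discounted bid is close enough to the best one. We borrow this test. Spaeh and Ene (2023) and Choo, Jin, and Shin (2025) also study the trade-off between following one adviser and remaining safe in the worst case. Our subject is the dependence on the number of advisers and on the path-length.

**Combining Experts.** Our weight update is a form of Weighted Majority (Littlestone and Warmuth 1994) with weight sharing (Herbster and Warmuth 1998). Path-length benchmarks come from online convex optimization (Zinkevich 2003; Zhang, Lu, and Zhou 2018). Combinations of online algorithms have been studied for metrical task systems (Blum and Burch 2000; Antoniadis et al. 2023) and for covering problems (Anand et al. 2022). Under knapsack constraints with arbitrary rewards, Immorlica et al. (2019) lose a logarithmic factor in the horizon. Braverman et al. (2025, 2026) obtain vanishing regret against experts whose spending stays close to a prescribed pace. We place no restriction on how the experts spend.

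## Preliminaries

We scale each budget to $1$. Resource $k$ is worth $v_k>0$ when fully consumed, and $v_{\max}=\max_k v_k$. User $t$ reveals a consumption matrix $C_t\in[0,1]^{M\times K}$, which has a zero row for the null item. A decision is a probability vector $x_t\in\mathbb R^M$, and it produces the *load* $C_t^\top x_t$. A total load $z$ earns
$$F(z)=\sum_{k=1}^K v_k\min\{z_k,1\}.\tag{1}$$
The learner's expected reward is $R=\mathbb E\,F(\sum_t C_t^\top x_t)$. The offline optimum over all sequences of decisions is $R^*$.

Before the learner decides, each expert $i\in[N]$ suggests a decision $a_t^i$, with load $z_t^i=C_t^\top a_t^i$. A *comparator* is a sequence $\pi_1,\dots,\pi_T$ of probability vectors on the experts. Its path-length is $P_T(\pi)=\frac12\sum_{t=2}^T\|\pi_t-\pi_{t-1}\|_1$. Our benchmark is
$$V_P=\max_{\pi:\,P_T(\pi)\le P}\;F\Big(\sum_{t=1}^T\sum_{i=1}^N\pi_t^i z_t^i\Big).\tag{2}$$
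In particular, $V_P$ is at least the reward of any sequence of experts with at most $P$ switches.

## The Proposed Algorithm

### Assumptions

The users and the suggestions are arbitrary, but they are fixed before the learner draws its random bits. The learner knows $v$, $N$ and $P$. It does not need to know $T$. We consider three models.

- In the *divisible* model, $x_t$ may be any probability vector.
- In the *large-budget* model, the learner selects one item, and all entries of $C_t$ are at most a small number $\varepsilon$.
- In the *unit-capacity* model, each non-null item consumes one whole resource, called a neighbor of the user. The learner and the experts select single items.

Objective (1) covers AdWords, vertex-weighted matching and the grocery application of Zhou et al. (2021). In these problems an item uses one resource, so withholding any overflow enforces the hard budgets. It also covers free disposal with weight levels $0=\omega_0<\omega_1<\dots<\omega_J$. An advertiser with capacity $B$ becomes $J$ resources of values $B(\omega_j-\omega_{j-1})$, and an impression of weight $\omega_j$ puts load $1/B$ on each of the first $j$.

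Some relation between rewards and consumption is necessary. Suppose user $j\in[N]$ offers $Q^j$ for the only unit of a resource, expert $j$ serves only that user, and the input may stop at any time. To achieve ratio $\rho$, the learner must give every user an expected share of at least $\rho-1/Q$. Letting $Q$ grow shows that $\rho\le1/N$.

### Motivations

Define the discount function
$$\phi(y)=\frac{e-e^{\min\{y,1\}}}{e-1}.$$
For $y\in[0,1]$ it satisfies
$$\frac y\gamma=\int_0^y\phi+\big(1-\phi(y)\big),\qquad \phi'(y)\le-\frac12,\qquad \frac y2\le1-\phi(y)\le y.\tag{3}$$

After step $\tau$, the algorithm holds a discount $\phi_{\tau k}\in[0,1]$ for each resource. The corresponding dual price is $1-\phi_{\tau k}$. The *score* of a load $z$ at that time is
$$\sigma_\tau(z)=\sum_k v_k\phi_{\tau k}z_k.$$
Write $\lambda_k=1-\phi_{Tk}$ for the final prices.

**Proposition 1.** *For every $z\ge0$,*
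$$F(z)\le\sum_k v_k\lambda_k+\sigma_T(z)-Q(z),\qquad\text{where } Q(z)=\sum_k v_k\lambda_k(1-z_k)_+.$$

*Proof.* Consider $\lambda_k+(1-\lambda_k)z_k-\lambda_k(1-z_k)_+$. It equals $z_k$ if $z_k\le1$, and it is at least $1$ otherwise. Multiply by $v_k$ and sum. □

The Balance algorithm selects an item of highest current score $w_t$. Its ratio $\gamma$ follows from (3) and Proposition 1, because the comparator's choice at step $t$ has final score at most $w_t$. This analysis is nearly tight only if two things happen:

1. The comparator's choices retain almost all of the score $w_t$ until the end.
2. The comparator fills almost all the resources that the learner uses, so that $Q$ is small.

To measure the first effect, fix a small $\delta>0$ and define the *margin* of a suggestion at a time $\tau\ge t$ by
$$d_t^i(\tau)=\frac1\delta\Big(\sigma_\tau(z_t^i)-(1-\delta)w_t\Big)_+.\tag{4}$$

Suppose the learner gives a small share of each user to the experts whose scores are nearly maximal. A suggestion then keeps a positive margin only through resources whose load grows by $O(\delta)$ afterwards. Over any interval of time, each resource can absorb only $O(\delta)$ of such load. If the second condition holds, the total value of the relevant resources is comparable to the comparator's reward. Hence the *average* expert has little margin on any interval that carries much more than a $\delta$ fraction of the total score.

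We can therefore afford on the order of $1/\delta$ intervals. Raising the weights of experts with large margins after each interval transfers the conclusion from the average expert to every expert. This takes $O(\log N)$ intervals, which explains the gain $1/\log N$.

### Expert-Guided Balance

EGB consists of an assignment-algorithm, which serves the users, and a meta-algorithm, which weights the experts. Set
$$m=\lceil72L\rceil,\qquad h=\frac1{5000\,m},\qquad
\delta=\begin{cases}h/2&\text{in the divisible model,}\\ h^2/9&\text{in the unit-capacity model.}\end{cases}\tag{5}$$

**Assignment-Algorithm.** In the divisible model, we first cut every user into $\lceil32/\delta\rceil$ equal pieces and repeat the suggestions on each piece. Every original comparator keeps its reward and its path-length. From now on $t$ indexes pieces, so all entries of $C_t$ are at most $\delta/32$. Initially $y_{0k}=0$ and $\phi_{0k}=1$.

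> **Algorithm 1** EGB: Assignment-Algorithm, step $t$
>
> 1. Receive $C_t$, the suggestions and the expert weights $p_t$.
> 2. Find an item whose load maximizes $\sigma_{t-1}$, and let $w_t$ be its score.
> 3. Call expert $i$ *admissible* if $\sigma_{t-1}(z_t^i)\ge(1-\delta)w_t$.
> 4. Form $x_t$ by giving share $p_t^i/8$ to $a_t^i$ for each admissible $i$, and the remaining share to the item from Step 2.
> 5. Set $y_{tk}=\min\{1,\,y_{t-1,k}+(C_t^\top x_t)_k\}$ and $\phi_{tk}=\phi(y_{tk})$.

**Meta-Algorithm.** Time is divided into blocks according to the accumulated score. The weights are constant within a block. When a block finishes, its suggestions are evaluated at the prices then in force.

> **Algorithm 2** EGB: Meta-Algorithm
>
> Initialize $p^i=1/N$, $W'=0$ and $I=\emptyset$. At each step $t$:
>
> 1. Run the assignment-algorithm with $p_t=p$.
> 2. Add $t$ to $I$, and let $\ell=\sum_{t'\in I}w_{t'}$ be the *length* of $I$.
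> 3. If $\ell>W'/m$, finish the block. Compute
> $$g^i=\frac1\ell\sum_{t'\in I}d_{t'}^i(t),\qquad \bar g=\sum_ip^ig^i,$$
> and update
> $$p^i\leftarrow\frac{p^i(1+g^i)+1/(48N)}{1+\bar g+1/48},\qquad W'\leftarrow W'+\ell,\qquad I\leftarrow\emptyset.\tag{6}$$

**Theorem 1.** *In the divisible model, EGB is deterministic and takes time polynomial in $M$, $K$ and $N$ per user. With $\delta=\Theta(1/L)$ as in (5), on every input it satisfies*
$$R\ge\Big(\gamma+\frac{\delta}{80}\Big)V_P\qquad\text{and}\qquad R\ge(\gamma-\delta)R^*.$$

**Corollary 1.** *In the large-budget model, simulate EGB and draw each user's item independently from its fractional decision. Both bounds of Theorem 1 then hold with their right-hand sides multiplied by $1-\sqrt\varepsilon$.*

**Unit Capacities.** Independent rounding is too costly when one assignment fills a resource. For this model we replace Algorithm 1 with a perturbed ranking rule.

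Draw independent uniform ranks $Y_k\in[0,1]$ at the start. User $t$ takes the available neighbor with the largest *bid* $\beta_{tk}v_k\phi(Y_k)$, if there is one. To choose the multipliers, define
$$G_t(\beta)=\mathbb E\max_{k\text{ an available neighbor of }t}\beta_kv_k\phi(Y_k).$$
The expectation is over all ranks, and an empty maximum is zero. Let $\zeta_{tk}$ be the total weight of the experts that suggest $k$. We take
$$\beta_t\in\mathop{\arg\min}_{\beta\in[1,\,1/(1-\delta)]^K}\Big\{G_t(\beta)-\frac{G_t(\mathbf 1)}8\sum_k\zeta_{tk}\beta_k\Big\}.\tag{7}$$

Let $\theta_{tk}$ be the probability that $k$ is matched by step $t$, conditional on all ranks other than $Y_k$. Algorithm 2 is run with
$$w_t=G_t(\beta_t),\qquad \phi_{tk}=\mathbb E\,\phi(\theta_{tk}),$$
and we put $y_{tk}=\mathbb E\,\theta_{tk}$. By induction on $t$, the weights and multipliers do not depend on the realized ranks.

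**Theorem 2.** *In the unit-capacity model, with $\delta=\Theta(1/L^2)$ as in (5), this variant satisfies*
$$R\ge\Big(\gamma+\frac\delta{80}\Big)V_P-v_{\max}\qquad\text{and}\qquad R\ge(\gamma-\delta)R^*.$$

**Remark 1.** The unit-capacity variant uses exact expectations, and we make no claim about its running time. Theorems 1 and 2 and Corollary 1 are proved in the appendix.

## Hard Instances

### Settings

An instance that forces the ratio down to $\gamma+1/n$ naturally has $n$ stages, each hiding one of $n$ alternatives. Drawing these alternatives independently costs $n\log_2 n$ random bits, and so requires $n^n$ experts. We avoid the logarithmic factor by revealing one bit at a time. A wrong alternative is refuted after about two bits, and its resource can then move to the next stage without waiting for the others.

Let $n=2^r\ge2$. The resources are the $K=n^n$ tuples $k=(k_1,\dots,k_n)$ with $k_l\in\{0,1\}^r$. Each has value $1$. Let $\xi_1,\xi_2,\dots$ be independent fair bits.

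Every resource undergoes up to $n$ *trials*, and its first trial starts in round $1$. Suppose its $l$-th trial starts in round $j$.

- If $k_l=(\xi_j,\dots,\xi_{j+r-1})$, the trial *succeeds* and the resource has no further trials.
- Otherwise the trial *fails*. If the first mismatch is at $\xi_{j'}$, the next trial starts in round $j'+1$.

An *$l$-line* is a set of $n$ resources that agree outside coordinate $l$. Whether and when trial $l$ starts depends on the resource only through $k_1,\dots,k_{l-1}$. So all members of an $l$-line start that trial together, or none of them does.

When they start it, a *line user* arrives whose neighbors are the members of the line. A resource that fails all $n$ trials receives a *private user*, adjacent to it alone, in the round in which trial $n+1$ would start. The input consists of rounds $1,\dots,4n$, with a fixed order within each round. The users of round $j$ depend only on $\xi_1,\dots,\xi_{j-1}$.

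### Results

**Theorem 3.** *Fix $N\ge1$, $P\ge0$ and any of the three models. For every randomized online algorithm there is an unweighted matching input on which*
$$R\le\Big(\gamma+\frac{32}L\Big)V_P.$$
*On this input, a sequence of single experts with at most $P$ switches attains $V_P=R^*$. Moreover, $V_P/v_{\max}$ can be made arbitrarily large.*

*Proof.* We allow the learner to divide users, which only helps it. Let $s'=\lfloor s\rfloor$ and $L'=s'\ln(eN/s')\ge L/2$. If $L'<16$, then $32/L>1$ and any input with an optimal expert suffices. Otherwise use the construction above, where $n\ge2$ is the power of two in $(L'/16,L'/8]$.

*The comparator.* Match each line user to the unique member whose trial succeeds, and match each private user to its neighbor. This matches all users to distinct resources, so it is optimal. Its decisions in round $j$ are determined by the users and by $\xi_j,\dots,\xi_{j+r-1}$.

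Divide the rounds into at most $s'$ segments of at most $q=\lceil4n/s'\rceil$ rounds each. Create one expert for each string of $q+r-1$ bits. In every segment, the expert applies the rule above as if its string were the bits beginning at the first round of that segment. One expert is correct throughout each segment, so $s'-1\le P$ switches reproduce the optimal matching.

With $x=eN/s'$, the number of experts is at most
$$n\,2^{4n/s'}\le\frac{s'\ln x}{8}\,2^{(\ln x)/2}\le\frac{s'x}{8}\le N.$$
Duplicate experts to obtain exactly $N$. The suggestions in round $j$ also depend only on $\xi_1,\dots,\xi_{j-1}$.

A resource is left unmatched only if its failed trials take at least $4n$ rounds in total. To bound this probability, extend every label by infinitely many zeros and run all $n$ trials until their first mismatches. The durations are then independent geometric variables with mean $2$ and variance $2$. They agree with the true durations before the first success. By Chebyshev's inequality, their sum is at least $4n$ with probability at most $1/(2n)$. Therefore
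$$\mathbb E\,V_P\ge K\Big(1-\frac1{2n}\Big).\tag{8}$$

*The learner.* Call a resource *successful* if one of its trials succeeds when the process continues without the limit of $4n$ rounds. Successful resources have no private users. So the learner's reward is at most the number of unsuccessful resources, plus the load that line users place on successful ones.

Each trial starts on fresh bits and succeeds with probability $1/n$. Put $\kappa=(1-1/n)^n$. The expected number of unsuccessful resources is $K\kappa$. The expected number of $l$-line users is at most $(K/n)(1-1/n)^{l-1}$.

Suppose an $l$-line user arrives in round $j$. Conditional on $\xi_1,\dots,\xi_{j-1}$ and the learner's random bits, each of its neighbors is successful with the same probability $1-(1-1/n)^{n-l+1}$. Hence
$$\mathbb E\,R\le K\kappa+\frac Kn\sum_{l=1}^n\Big[(1-1/n)^{l-1}-\kappa\Big]=K(1-\kappa)\le K\Big(\gamma+\frac1{en}\Big).\tag{9}$$
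The last step uses $(1-1/n)^{n-1}\ge1/e$.

For $n\ge2$ we have $\gamma+1/(en)\le(\gamma+1/n)(1-1/(2n))$. By (8) and (9), some realization of the bits satisfies $R\le(\gamma+1/n)V_P$. Finally, $1/n<32/L$.

The same argument applies to many disjoint copies driven by the same bits. Each copy contributes at least $1$ to $V_P$, so $V_P$ can be made arbitrarily large. For the large-budget model, cut every user into sufficiently small equal pieces. □

**Corollary 2.** *In the divisible model, suppose the learner is given $N$ multisets of users and the input is one of them in arbitrary order. The optimal ratio against $R^*$, in the worst case over such lists, is $\gamma+\Theta(1/\ln(eN))$.*

*Proof.* Let expert $i$ follow an optimal assignment for the $i$-th multiset that treats identical users identically, and let it suggest the null item for other users. Then $V_0=R^*$, so Theorem 1 gives the guarantee.

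For the converse, take $P=0$ in the proof of Theorem 3. In the nontrivial case there are at most $2^{4n}\le N$ possible inputs, and the proof allows the learner to know all of them. □

## Conclusion

For divisible users and in the large-budget limit, we determined up to constant factors how much expert advice improves on $1-1/e$, for every number of experts and every given path-length. The gain has order $1/\log N$ for static comparators and falls to order $1/N$ for unrestricted ones. The algorithm weights each expert by how well its suggestions keep their score after the learner's own assignments have moved the prices.

Three questions remain open. We have not identified the leading constant. For unit capacities, our bounds place the gain between the orders $1/L^2$ and $1/L$. Finally, EGB takes $P$ as an input, and we have not determined the cost of adapting to an unknown path-length.

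## References

Aggarwal, G.; Goel, G.; Karande, C.; and Mehta, A. 2011. Online vertex-weighted bipartite matching and single-bid budgeted allocations. In *SODA*.

Anand, K.; Ge, R.; Kumar, A.; and Panigrahi, D. 2022. Online algorithms with multiple predictions. In *ICML*.

Antoniadis, A.; Coester, C.; Eliáš, M.; Polak, A.; and Simon, B. 2023. Mixing predictions for online metric algorithms. In *NeurIPS*.

Blum, A.; and Burch, C. 2000. On-line learning and the metrical task system problem. *Machine Learning* 39.

Braverman, M.; Liu, J.; Mao, J.; Schneider, J.; and Xue, E. 2025. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796.

Braverman, M.; Liu, J.; Mao, J.; Schneider, J.; and Xue, E. 2026. Optimally pacing budget spending and learning. arXiv:2610.11074.

Buchbinder, N.; Jain, K.; and Naor, J. 2007. Online primal-dual algorithms for maximizing ad-auctions revenue. In *ESA*.

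Choo, D.; Jin, B.; and Shin, Y. 2025. Learning-augmented online bipartite fractional matching. In *NeurIPS*.

Devanur, N. R.; Jain, K.; and Kleinberg, R. D. 2013. Randomized primal-dual analysis of RANKING for online bipartite matching. In *SODA*.

Feldman, J.; Korula, N.; Mirrokni, V.; Muthukrishnan, S.; and Pál, M. 2009. Online ad assignment with free disposal. In *WINE*.

Feng, Y.; and Niazadeh, R. 2021. Batching and optimal multi-stage bipartite allocations. In *ITCS*.

Herbster, M.; and Warmuth, M. K. 1998. Tracking the best expert. *Machine Learning* 32(2).

Immorlica, N.; Sankararaman, K. A.; Schapire, R.; and Slivkins, A. 2019. Adversarial bandits with knapsacks. In *FOCS*.

Kalyanasundaram, B.; and Pruhs, K. 2000. An optimal deterministic algorithm for online b-matching. *Theoretical Computer Science* 233(1-2).

Karp, R. M.; Vazirani, U. V.; and Vazirani, V. V. 1990. An optimal algorithm for on-line bipartite matching. In *STOC*.

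Littlestone, N.; and Warmuth, M. K. 1994. The weighted majority algorithm. *Information and Computation* 108(2).

Mahdian, M.; Nazerzadeh, H.; and Saberi, A. 2012. Online optimization with uncertain information. *ACM Transactions on Algorithms* 8(1).

Mehta, A.; Saberi, A.; Vazirani, U.; and Vazirani, V. 2007. AdWords and generalized online matching. *Journal of the ACM* 54(5).

Spaeh, F.; and Ene, A. 2023. Online ad allocation with predictions. arXiv:2302.01827.

Zhang, L.; Lu, S.; and Zhou, Z.-H. 2018. Adaptive online learning in dynamic environments. In *NeurIPS*.

Zhou, Y.-H.; Hu, P.; Liang, C.; Xu, H.; Huzhang, G.; Feng, Y.; Da, Q.; Wang, X.; and Zeng, A.-X. 2021. A primal-dual online algorithm for online matching problem in dynamic environments. In *AAAI*.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.

## Appendix

### A. Properties of the Assignment Rules

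Let $W=\sum_tw_t$. In both the divisible and the unit-capacity model, $y_{tk}$ is nondecreasing in $t$ and $\phi_{tk}$ is nonincreasing. The definitions and (3) give
$$R=\sum_kv_ky_{Tk},\qquad y_{Tk}/2\le\lambda_k\le y_{Tk}.\tag{10}$$

**Lemma 1.** *In both models, the following hold for all $t\le\tau$.*

**(a)** *$\sigma_\tau(C_t^\top x)\le w_t$ for every decision $x$. In particular, $0\le d_t^i(\tau)\le w_t$.*

**(b)** *$(1-3\delta/16)W\le R/\gamma-\sum_kv_k\lambda_k\le W$.*

**(c)** $\displaystyle\sum_ip_t^id_t^i(\tau)\le9\sum_{k:\;y_{\tau k}-y_{t-1,k}\le h}v_k(y_{tk}-y_{t-1,k}).$

**(d)** *$w_t\le2\sum_kv_k\min\{h,y_{Tk}\}$ in the divisible model, and $w_t\le2v_{\max}$ in the unit-capacity model.*

*Proof for the divisible model.* Part (a) holds because discounts never increase.

Let $c_{tk}=(C_t^\top x_t)_k\le\delta/32$. Steps 3 and 4 of Algorithm 1 give
$$(1-\delta/8)w_t\le\sum_kv_k\phi_{t-1,k}c_{tk}\le w_t.\tag{11}$$
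Since $c_{tk}\le\min\{h,y_{Tk}\}$, the left inequality implies (d).

For (b), identity (3) shows that the middle expression equals $\sum_kv_k\int_0^{y_{Tk}}\phi$. The function $\phi$ is nonincreasing and vanishes beyond $1$, so
$$\phi_{t-1,k}c_{tk}-\frac\delta{32}(\phi_{t-1,k}-\phi_{tk})\le\int_{y_{t-1,k}}^{y_{tk}}\phi\le\phi_{t-1,k}c_{tk}.$$
Multiply by $v_k$ and sum over $t$ and $k$. By (11), the right inequality gives the upper bound in (b). With (10), that bound implies $R\le(e-1)W$. The left inequality then gives the lower bound
$$(1-\delta/8)W-\frac\delta{32}\sum_kv_k\lambda_k\ge(1-\delta/8)W-\frac\delta{32}R\ge(1-3\delta/16)W.$$

For (c), let $A=\{k:\phi_{\tau k}>(1-\delta)\phi_{t-1,k}\}$. If $d_t^i(\tau)>0$, then expert $i$ was admissible at step $t$. Using $w_t\ge\sigma_{t-1}(z_t^i)$, we get
$$\delta\,d_t^i(\tau)\le\sum_kv_kz_{tk}^i\big(\phi_{\tau k}-(1-\delta)\phi_{t-1,k}\big)\le\delta\sum_{k\in A}v_kz_{tk}^i.$$
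Each admissible expert receives share $p_t^i/8$. Therefore $\sum_ip_t^id_t^i(\tau)\le8\sum_{k\in A}v_kc_{tk}$.

For $k\in A$ we have $\phi_{\tau k}>0$, so $y_{\tau k}<1$ and $c_{tk}=y_{tk}-y_{t-1,k}$. We also have $\phi_{t-1,k}-\phi_{\tau k}<\delta$, so (3) gives $y_{\tau k}-y_{t-1,k}\le2\delta=h$. This proves (c). □

*Proof for the unit-capacity model.* Part (d) holds because $\beta_{tk}\le2$. Define
$$u_{tk}=\mathbb E\big[v_k\phi(Y_k)\,\mathbb I[t\text{ is matched to }k]\big].$$
Ties between bids have probability zero. Hence $G_t$ is differentiable, $\partial_kG_t(\beta_t)=u_{tk}$, and $w_t=\sum_k\beta_{tk}u_{tk}$. Also $(1-\delta)w_t\le G_t(\mathbf1)\le w_t$. As $\delta\le1/9$, the optimality conditions of (7) give
$$\beta_{tk}>1\;\Rightarrow\;u_{tk}\le\frac{\zeta_{tk}w_t}{8},\qquad\qquad\beta_{tk}<\frac1{1-\delta}\;\Rightarrow\;u_{tk}\ge\frac{\zeta_{tk}w_t}{9}.\tag{12}$$
The first implication yields
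$$0\le w_t-\sum_ku_{tk}\le\frac{\delta w_t}{8(1-\delta)}\le\frac{3\delta w_t}{16}.\tag{13}$$

Fix $k$ and all ranks other than $Y_k$. Compare the actual run with the run in which $k$ is deleted and all multipliers are unchanged. Let $b_t$ and $b_t^-$ be the winning bids at step $t$ in these two runs, with value zero if the user is unmatched.

The available set of the actual run always contains that of the other run. This follows by induction: the best neighbor in the larger set is either absent from the smaller set or is also its best neighbor. Thus $b_t\ge b_t^-$.

The two runs agree until $k$ is matched. So, almost surely, $k$ is matched by step $t$ exactly when $\beta_{t'k}v_k\phi(Y_k)>b_{t'}^-$ for some user $t'\le t$ adjacent to $k$. Since $\phi$ is decreasing, this is the event $Y_k<\theta_{tk}$. It follows that
$$u_{tk}=v_k\,\mathbb E\int_{\theta_{t-1,k}}^{\theta_{tk}}\phi\;\le\;v_k(y_{tk}-y_{t-1,k}).\tag{14}$$
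Applying (3) to $\theta_{Tk}$ shows that the middle expression in (b) equals $\sum_{t,k}u_{tk}$. Part (b) now follows from (13).

Next let $k$ be a neighbor of $t$. The threshold description gives $b_t\ge b_t^-\ge\beta_{tk}v_k\phi(\theta_{tk})$. In addition, $b_t=\beta_{tk}v_k\phi(Y_k)$ when $\theta_{t-1,k}<Y_k<\theta_{tk}$. Integrating over $Y_k$ and using $\phi'\le-1/2$ gives
$$w_t\ge\beta_{tk}v_k\,\mathbb E\Big[\phi(\theta_{tk})+\tfrac14(\theta_{tk}-\theta_{t-1,k})^2\Big].$$
We also have $\phi(\theta_{tk})\ge\phi(\theta_{\tau k})+\frac14(\theta_{\tau k}-\theta_{tk})^2$. By $a^2+b^2\ge(a+b)^2/2$ and Jensen's inequality,
$$w_t\ge\beta_{tk}v_k\Big[\phi_{\tau k}+\tfrac18(y_{\tau k}-y_{t-1,k})^2\Big].\tag{15}$$
This proves (a).

Finally, suppose an expert that suggests $k$ has a positive margin, so that $v_k\phi_{\tau k}>(1-\delta)w_t$. Then (15) forces $\beta_{tk}<1/(1-\delta)$. It also gives
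$$\tfrac18v_k(y_{\tau k}-y_{t-1,k})^2<\delta w_t<\frac{\delta v_k}{1-\delta},$$
and so $y_{\tau k}-y_{t-1,k}\le3\sqrt\delta=h$. The experts that suggest $k$ contribute at most $\zeta_{tk}w_t$ to the left side of (c). By (12) and (14), this is at most $9v_k(y_{tk}-y_{t-1,k})$. Summing over such $k$ proves (c). □

By Lemma 1(b) and (10), $R\le(e-1)W$ and $W\le2R$. By Proposition 1, Lemma 1(a) and (10), $R^*\le R+W$. We record
$$W\le2R,\qquad R^*\le3W.\tag{16}$$
If $W=0$, all claims are trivial, so we assume $W>0$.

### B. Tracking the Margins

Fix a comparator $\pi$ with $P_T(\pi)\le P$. Let $z$ be its total load, and put
$$V=F(z),\qquad D=\sum_t\sum_i\pi_t^i\,d_t^i(T).$$

**Lemma 2.** *Suppose $Q(z)<\delta W/4$. In the unit-capacity model, suppose also that $V\ge6mv_{\max}$. Then $D\le3W/4$.*

*Proof.* **Step 1: the average expert has little margin.** For any $x\ge0$, a minimum is at most a convex combination, so
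$$\min\{x,y_{Tk}\}\le x\min\{z_k,1\}+y_{Tk}(1-z_k)_+.$$
By (10), (16) and $\delta\le h/2$, every integer $j\ge1$ therefore satisfies
$$\sum_kv_k\min\{jh,y_{Tk}\}\le jhV+2Q(z)\le\tfrac{13}4\,jhW.\tag{17}$$

Take disjoint intervals $I_1,\dots,I_j$ of steps, with last steps $\tau_1,\dots,\tau_j$. Apply Lemma 1(c) to each $t\in I_l$ with $\tau=\tau_l$. For a fixed resource, the steps that contribute form a suffix of $I_l$, and their increments telescope to at most $h$. Over all the intervals, the increments total at most $\min\{jh,y_{Tk}\}$. Thus (17) gives
$$\sum_{l=1}^j\sum_{t\in I_l}\sum_ip_t^i\,d_t^i(\tau_l)\le30\,jhW.\tag{18}$$

**Step 2: block lengths.** Every step has $w_t\le W/m$. In the divisible model this follows from Lemma 1(d) and (17). In the unit-capacity model it follows from $w_t\le2v_{\max}\le V/(3m)$ and (16). Hence every block, finished or not, has length at most $2W/m$.

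Let $\mathcal B$ be the set of finished blocks at whose end the accumulated score exceeds $W/2$. These blocks are consecutive. From the end of one finished block to the end of the next, the accumulated score grows by a factor greater than $1+1/m$. Since $(1+1/m)^m\ge2$, we have $|\mathcal B|\le m$.

By the finishing rule, each block in $\mathcal B$ has length at least $W/(2(m+1))\ge W/(4m)$. Applying (18) to these blocks gives
$$\sum_{b\in\mathcal B}\bar g_b\le120\,m^2h.\tag{19}$$

**Step 3: a sequence of single experts.** Lemma 1(a) gives $g^i\in[0,1]$. So (6) keeps every weight at least $1/(144N)$.

Fix a sequence $i_1,\dots,i_T$ with $\nu-1$ switches. We bound $\sum_td_t^{i_t}(T)$ by placing each step in the first of the following classes that applies.

*(i) Steps with $p_t^{i_t}\ge1/(2m)$.* Apply (18) to the single interval $\{1,\dots,T\}$. These steps contribute at most $60mhW$.

*(ii) Steps in blocks that end with accumulated score at most $W/2$.* They contribute at most $W/2$.

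*(iii) Steps in the unfinished block, or in a block on which $i_t$ is not constant.* There are at most $\nu$ such blocks. They contribute at most $2\nu W/m$.

*(iv) All other steps.* They make up whole blocks of $\mathcal B$. On each such block the expert is a fixed $i$, and its weight is below $1/(2m)$.

To bound class (iv), use the potential $\Phi^i=\ln\min\{p^i,1/m\}$. Since $m\ge72s$, it takes values in an interval of length at most $\ln(eN/s)=L/s$.

Because $1+g\ge2^g$ on $[0,1]$, update (6) multiplies $p^i$ by at least $2^{g^i}e^{-\bar g-1/48}$. Consequently, every update changes $\Phi^i$ by at least $-\bar g-1/48$. If $p^i<1/(2m)$, the change is at least $g^i\ln2-\bar g-1/48$.

The blocks of $\mathcal B$ on which $i_t$ is constant form at most $\nu$ runs of consecutive blocks, each run having a single expert. Telescope that expert's potential over each run and use (19). Writing $i(b)$ for the expert on block $b$, we obtain
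$$\ln2\sum_{b\text{ in class (iv)}}g_b^{i(b)}\le\frac{\nu L}s+120m^2h+\frac m{48}.$$
Margins are nonincreasing in $\tau$, so block $b$ contributes at most $(2W/m)\,g_b^{i(b)}$. As $2/\ln2<3$, class (iv) contributes at most
$$W\Big(\frac{3\nu L}{sm}+360mh+\frac1{16}\Big).$$

Add the four classes, and use $L\ge s$, $m\ge72L$ and $mh=1/5000$. This gives
$$\sum_td_t^{i_t}(T)\le W\Big(\frac12+\frac{5}{72}\cdot\frac\nu s+\frac{420}{5000}+\frac1{16}\Big).\tag{20}$$

**Step 4: mixtures.** Couple consecutive distributions $\pi_{t-1}$ and $\pi_t$ maximally. This produces a random sequence $i_t$ with marginals $\pi_t$ and $\mathbb E\nu\le1+P$. Its expected total margin is $D$.

If $1+P\le N$, then $\mathbb E\nu\le s$, and (20) gives $D\le0.72\,W$. If $1+P>N$, then $L=N$ and $m=72N$. Every step is then in class (i), so $D\le60mhW<3W/4$. □

### C. Proofs of Theorems 1 and 2

Proposition 1 and Lemma 1(b) give, for every load $z$,
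$$\frac R\gamma-F(z)\ge\Big(1-\frac{3\delta}{16}\Big)W-\sigma_T(z)+Q(z).\tag{21}$$

First let $z$ be the load of the offline optimum. Lemma 1(a) gives $\sigma_T(z)\le W$. By (16), $R/\gamma\ge R^*-\delta R$. Hence $R\ge(\gamma-\delta)R^*$ in both models.

Now let $z$ be the load of a comparator attaining $V=V_P$. In the unit-capacity model, suppose that $V<6mv_{\max}$. Then the bound just proved gives
$$R\ge(\gamma-\delta)V\ge(\gamma+\delta/80)V-12\delta m\,v_{\max}.$$
This suffices because $12\delta m\le1$. We may therefore assume $V\ge6mv_{\max}$ in that model.

Definition (4) gives $\sigma_T(z)\le(1-\delta)W+\delta D$. Substituting into (21),
$$\frac R\gamma-V\ge\delta\Big(\frac{13}{16}W-D\Big)+Q(z).$$
If $Q(z)\ge\delta W/4$, the right side is at least $\delta W/16$ because $D\le W$. Otherwise Lemma 2 gives $D\le3W/4$, and the same bound follows. By (16),
$$R\ge\gamma\Big(1+\frac\delta{48}\Big)V\ge\Big(\gamma+\frac\delta{80}\Big)V.$$

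In the divisible model, each user is cut into $O(L)=O(N)$ pieces. Each piece takes polynomial time to assign, and its margins are evaluated once, when its block finishes. This gives the running time in Theorem 1, with the block updates amortized over their users. □

### D. Proof of Corollary 1

The rounded load on resource $k$ is a sum of independent variables in $[0,\varepsilon]$. Scale it down if necessary to obtain a variable $X$ with mean $y=y_{Tk}\le1$ and variance at most $\varepsilon y$.

If $y\ge1/2$, then $\mathbb E(X-1)_+\le\frac12\mathbb E|X-y|\le\sqrt\varepsilon\,y$. If $y<1/2$, then $(X-1)_+\le(X-y)^2/2$, so $\mathbb E(X-1)_+\le\varepsilon y/2$.

In both cases $\mathbb E\min\{X,1\}\ge(1-\sqrt\varepsilon)\,y$. Multiplying by $v_k$ and summing over $k$ completes the proof. □
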